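\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\veps}{\varepsilon}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dK}{\mathbb{K}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hf}{\widehat{f}_n}
\newcommand{\OP}{O_{\dP}}
\newcommand{\oP}{o_{\dP}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\cvgl}{\overset{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title[The Bickel-Rosenblatt theorem for autoregressive residuals]{A short proof of the Bickel-Rosenblatt theorem for the residuals of autoregressive processes}
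\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lagnoux, Nguyen and Pro\"ia showed that the Bickel-Rosenblatt statistic keeps its Gaussian limit when it is computed from the least-squares residuals of a stable or purely explosive autoregression. We give a short proof that needs no smoothness of the kernel. A kernel of bounded variation is a signed mixture of indicator functions, and one exponential bound on indicators replaces the Taylor expansion and its five separate estimates. The same bound yields the Gaussian limit for arbitrary unit roots, a case that had been left open. A separate argument treats the kernels of unbounded variation, which are allowed by their statement of the stable case but not by its proof.
\end{abstract}

\maketitle

\section{Introduction and Motivations}

Bickel and Rosenblatt \cite{BR73} proved in 1973 that the integrated squared error of a kernel density estimator is asymptotically Gaussian for an i.i.d.\ sample. In a time series the noise is not observed, and one asks whether residuals may take its place. Lee and Na \cite{LN02} answered positively in 2002 for first-order autoregressions without unit root. Horv\'ath and Zitikis \cite{HZ04} then considered $L^r$ norms, and Bachmann and Dette \cite{BD05} fixed alternatives. Lagnoux, Nguyen and Pro\"ia \cite{LNP} obtained the result for stable and purely explosive processes of any order. Theirs is the only proof of that theorem known to us. In the stable case it follows \cite{LN02,HZ04}: the kernel is expanded up to its third derivative, and five terms are estimated with the help of fourth moments and an invariance principle.

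Our purpose is to replace this expansion by one estimate. Counting residuals instead of errors below a given level changes the count by a linear term, plus a remainder of order $n^{1/4}\ln n$. Integrating this fact against the Stieltjes measure of the kernel proves the theorem. The argument takes about a page (Section \ref{SecStable}) and covers every kernel for which \cite{LNP} gives a proof.

The tools are classical. Passing from distribution functions to kernel estimators by bounded variation goes back to Nadaraya \cite{Nad65}, and it is observed in \cite[Rem.~2.6]{LNP} that the statistic is a functional of the residual empirical process. The combination of a grid, monotonicity and an exponential inequality is that of Bahadur \cite{Bah66}. For residuals, see Koul \cite{Koul02}, Lee and Wei \cite{LW99}, Chan and Ling \cite{CL08} and, for rates obtained from exponential martingale inequalities, Johansen and Nielsen \cite{JN16}. Much of the effort in these works goes into uniformity in the level. An integrated statistic does not need this uniformity, so we can prove what we use directly.

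Section 2 states the results and Section 3 the resulting test. Appendix A collects standard facts, and Appendix B contains the proofs. Results of \cite{LNP} are numbered as in its arXiv version.

We consider, for $p\geq1$, the process
\[
X_t=\theta^T\Phi_{t-1}+\veps_t \quad (t\geq 1),\qquad \Phi_t=(X_t,\dots,X_{t-p+1})^T,
\]
where the $\veps_t$ are i.i.d., centered and independent of $\Phi_0$, with density $f$ and distribution function $F$. Let $C_\theta$ be the companion matrix of $\Theta(z)=1-\theta_1z-\dots-\theta_pz^p$, so that $\Phi_t=C_\theta\Phi_{t-1}+(\veps_t,0,\dots,0)^T$. The process is \emph{stable} if the spectral radius of $C_\theta$ is less than $1$, \emph{unstable} if it equals $1$, and \emph{purely explosive} if all eigenvalues have modulus greater than $1$. The least-squares estimator and the residuals are
\[
\widehat\theta_n=S_n^{-1}\sum_{t=1}^n\Phi_{t-1}X_t,\qquad S_n=\sum_{t=1}^n\Phi_{t-1}\Phi_{t-1}^T,\qquad \widehat\veps_t=X_t-\widehat\theta_n^{\,T}\Phi_{t-1}.
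\]
A kernel $\dK$ is a square-integrable probability density with a finite second moment. Given a bandwidth $h=h_n$, put $\dK_h=h^{-1}\dK(\cdot/h)$ and
\[
\hf=\frac1n\sum_{t=1}^n\dK_h(\cdot-\widehat\veps_t),\qquad f_n=\frac1n\sum_{t=1}^n\dK_h(\cdot-\veps_t),\qquad g_n=\dK_h*f .
\]
For a weight function $a$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and the norm of $L^2(a(x)\,\dd x)$. The statistics of interest are
\[
\widehat T_n=nh\,\|\hf-g_n\|^2\qquad\text{and}\qquad \widetilde T_n=nh\,\|\hf-f\|^2 ,
\]
and $T_n$, $\bar T_n$ denote the same quantities with $f_n$ in place of $\hf$. As in \cite{LNP}, the starting point is the i.i.d.\ theorem \cite{BR73,Ros75} (see also \cite[Sec.~2]{GH91}): under assumption (H0) below,
\begin{equation}\label{iid}
\frac{T_n-\mu}{\sqrt h}\cvgl\cN(0,\tau^2),
\end{equation}
where
\[
\mu=\int_\dR fa\int_\dR\dK^2,\qquad \tau^2=2\int_\dR f^2a^2\int_\dR\Big(\int_\dR\dK(t)\,\dK(t+s)\,\dd t\Big)^2\dd s .
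\]

\medskip
\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the unweighted $L^r$ norm. Sums run over $1\leq t\leq n$ unless otherwise indicated. Predictability refers to $\cF_t=\sigma(\Phi_0,\veps_1,\dots,\veps_t)$, and $\dE_t=\dE[\,\cdot\,|\,\cF_t]$. The constant $C$ may change from line to line but does not depend on $n$.

\section{The Bickel-Rosenblatt statistic}

\subsection{Assumptions}

We keep the labels of \cite{LNP}. Their hypothesis (H1), which asks among other things for a bounded $\dK'''$ and for integrable $\dK'$ and $\dK''$, will not be needed.

\begin{itemize}
\item[(H0)] The density $f$ is positive and twice differentiable, and $f$, $f''$ (hence also $f'$) are bounded. The weight $a$ is non-negative, piecewise continuous, bounded and integrable. The kernel is bounded and continuous on its support, and $h=h_0n^{-\kappa}$. Moreover, either a) $\dK$ has compact support and $0<\kappa<1$, or b) $\dK$ is positive on $\dR$, $0<\kappa<1/4$, $\dK'\in L^2$ and $\int_{|x|\geq3}|x|^{3/2}(\ln\ln|x|)^{1/2}|\dK'(x)|\,\dd x<\infty$.
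\item[(H2)] There is $B>0$ with $\|\dK(\cdot+\delta)-\dK\|_1\leq B\delta$ for every $\delta>0$.
\item[(H3)] $nh^\alpha\to\infty$.
\item[(H4)] $nh^{9/2}\to0$ and $\int_\dR x\,\dK(x)\,\dd x=0$.
\item[(H5)] $\dE|\veps_1|^\nu+\dE|\Phi_0|^\nu<\infty$.
\end{itemize}

Hypothesis (H2) says that $\dK$ has bounded variation, after a change on a null set that does not affect the statistics. It follows from (H1) and from case b), and it holds for the uniform kernel. Hypothesis (H4) is used only through the usual bias bound
\begin{equation}\label{bias}
\sqrt n\,\|g_n-f\|_\infty\leq C\sqrt n\,h^2=o(h^{-1/4}).
\end{equation}

\subsection{Asymptotic behaviors}

The next two statements are Theorems 2.1 and 2.3 of \cite{LNP}.

\begin{thm}[Stable case]\label{ThmStable}
Let the process be stable, and suppose \textup{(H0)}, \textup{(H3)} with $\alpha=4$ and \textup{(H5)} with $\nu=4$. Then
\begin{equation}\label{main}
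\frac{\widehat T_n-\mu}{\sqrt h}\cvgl\cN(0,\tau^2).
\end{equation}
Under \textup{(H4)}, the same holds for $\widetilde T_n$.
\end{thm}
\begin{proof}
Section \ref{SecStable} treats the kernels that satisfy (H2), for which $\nu=2$ is enough. Section \ref{SecRough} treats the others.
\end{proof}

\begin{thm}[Purely explosive case]\label{ThmExplo}
Let the process be purely explosive, and suppose \textup{(H0)}, \textup{(H2)} and \textup{(H5)} with some $\nu>2$. Then \eqref{main} holds. Under \textup{(H4)}, the same holds for $\widetilde T_n$.
\end{thm}
\begin{proof}
This is done in Section \ref{SecExplo}.
\end{proof}

\begin{rem}
We have written out two conditions that are implicit in \cite{LNP}. The first is that $a$ is bounded. The quantity $\|a\|_\infty$ is used under (H0) in \cite[Sec.~B.2]{LNP}, and integrability alone does not make $\tau^2$ finite. The second, which concerns only $\widetilde T_n$, is that $\dK$ is centered. If $\dK$ has mean $m\neq0$, then $g_n-f=-mhf'+O(h^2)$. For a positive weight this gives $\widetilde T_n^{1/2}\geq \sqrt{nh^3}/C-\widehat T_n^{1/2}$, which tends to infinity in the setting of Theorem \ref{ThmStable}.
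\end{rem}

A few more lines give the case of unit roots, wherever they lie on the circle.

\begin{prop}[Unstable case]\label{PropUnstable}
Let the process be unstable with $\Phi_0=0$, and suppose \textup{(H0)}, \textup{(H2)}, \textup{(H3)} with $\alpha=4$ and \textup{(H5)} with some $\nu>2$. Then \eqref{main} holds. Under \textup{(H4)}, the same holds for $\widetilde T_n$.
\end{prop}
\begin{proof}
This is done in Section \ref{SecUnstable}.
\end{proof}

\begin{rem}[Comparison with Lagnoux, Nguyen and Pro\"ia]
The statement of \cite[Thm.~2.1]{LNP} does not list (H1), but its proof assumes (H1) in its first line. Section \ref{SecStable} alone therefore replaces that proof, with bounded variation instead of three derivatives and with two moments instead of four. Section \ref{SecRough} is longer. Its only role is to reach the remaining kernels of the printed statement, for which we know of no earlier proof.

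For unit roots, \cite[Prop.~2.5]{LNP} gives \eqref{main} when $p=1$ and $\theta=-1$. For the random walk and the seasonal model it gives tightness if $\int\dK'=0$, and asserts a non-Gaussian limit at another rate if $\int\dK'\neq0$. Proposition \ref{PropUnstable} identifies the limit in the first situation and corrects the assertion in the second. Indeed, a kernel with $\int\dK'\neq0$, such as $2x\,\ind_{[0,1]}(x)$, is not absolutely continuous on $\dR$, so the Taylor formula used there does not apply to it.
\end{rem}

\section{A goodness-of-fit test}

The test of \cite[Sec.~3]{LNP} now extends to integrated and seasonal models. Let $f_0$ be a density that is continuous and positive on $[-\delta,\delta]$, and take $a=\ind_{[-\delta,\delta]}/f_0$. Let $\widetilde T_n^{\,0}$, $\mu_0$, $\tau_0$ be $\widetilde T_n$, $\mu$, $\tau$ computed with $f_0$ in place of $f$.

\begin{prop}
Suppose \textup{(H4)} and the hypotheses of one of the three results above. Then $(\widetilde T_n^{\,0}-\mu_0)/(\tau_0\sqrt h)$ converges in distribution to $\cN(0,1)$ if $f=f_0$ on $[-\delta,\delta]$, and tends to $+\infty$ in probability otherwise.
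\end{prop}
\begin{proof}
In the first case $(\widetilde T_n^{\,0},\mu_0,\tau_0)=(\widetilde T_n,\mu,\tau)$. In the second, $\|f-f_0\|>0$ and $(\widetilde T_n^{\,0})^{1/2}\geq\sqrt{nh}\,\|f-f_0\|-\widetilde T_n^{1/2}$, where $\widetilde T_n=\OP(1)$.
\end{proof}

\appendix

\section{Intermediate results}

\subsection{The least-squares estimator}

For a deterministic invertible matrix $A_n$, put
\[
z_t=A_n^{-1}\Phi_{t-1},\qquad \hb=A_n^T(\widehat\theta_n-\theta)=\Big(\sum z_tz_t^T\Big)^{-1}\sum z_t\veps_t,\qquad d_t=\hb^{\,T}z_t .
\]
Then $(z_t)$ is predictable and $\widehat\veps_t=\veps_t-d_t$. In each case, $A_n$ can be chosen so that
\begin{equation}\label{tight}
|\hb|+\sum|z_t|^2=\OP(1).
\end{equation}

\emph{Stable case} ($\nu\geq2$). Take $A_n=\sqrt n\,I_p$. The process differs from the stationary solution by a geometrically decaying term. By the ergodic theorem, almost surely,
\begin{equation}\label{erg}
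n^{-1}\sum\Phi_{t-1}\to0\qquad\text{and}\qquad n^{-1}S_n\to\Gamma,
\end{equation}
where the stationary covariance matrix $\Gamma$ is positive definite. The terms $z_t\veps_t$ are orthogonal, so $\dE|\sum z_t\veps_t|^2\leq C$, and \eqref{tight} follows.

\emph{Purely explosive case} ($\nu>2$). Take $A_n=C_\theta^n$. By Lai and Wei \cite[Thm.~2]{LW83}, almost surely, $C_\theta^{-t}\Phi_t$ converges and $\sum z_tz_t^T$ has a positive definite limit. Hence $|z_t|\leq Y\rho^{n-t}$ for a constant $\rho<1$ and a finite random variable $Y$. As $\sum\rho^{n-t}|\veps_t|$ has bounded mean, $\hb=\OP(1)$. Thus
\begin{equation}\label{geom}
|d_t|\leq Y_n\,\rho^{n-t}\quad(1\leq t\leq n),\qquad 1\leq Y_n=\OP(1).
\end{equation}

\emph{Unstable case} ($\nu>2$, $\Phi_0=0$). Chan and Wei \cite[Thm.~3.5.1]{CW88} construct $A_n$ such that $\sum z_tz_t^T$ and $\hb$ converge in distribution. This implies \eqref{tight}.

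\subsection{The statistics built on the noise}

For a bounded deterministic function $\varphi$, the variables $\langle\dK_h(\cdot-\veps_t),\varphi\rangle$ are i.i.d.\ and bounded by $\|a\varphi\|_\infty$. Therefore
\begin{equation}\label{lin}
n\,\dE\langle f_n-g_n,\varphi\rangle^2\leq C\|\varphi\|_\infty^2 .
\end{equation}
Together with \eqref{bias}, this recovers a fact from \cite{BR73}: under (H4),
\[
\bar T_n-T_n=nh\,\|g_n-f\|^2+2nh\,\langle f_n-g_n,g_n-f\rangle=\oP(\sqrt h),
\]
so $\bar T_n$ also satisfies \eqref{iid}.

\section{Proofs of the main results}

By the triangle inequality, $|\widehat T_n^{1/2}-T_n^{1/2}|$ and $|\widetilde T_n^{1/2}-\bar T_n^{1/2}|$ are at most $\sqrt{nh}\,\|\hf-f_n\|$. By \eqref{iid}, $T_n=\OP(1)$, and the same is true of $\bar T_n$ under (H4). Hence the estimate
\begin{equation}\label{goal}
\sqrt n\,\|\hf-f_n\|=\oP(1)
\end{equation}
gives $\widehat T_n-T_n=\oP(\sqrt h)$ and, under (H4), $\widetilde T_n-\bar T_n=\oP(\sqrt h)$. It thus implies both conclusions of the theorems.

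\subsection{Stable case -- Proof of Theorem \ref{ThmStable} under (H2)}\label{SecStable}

For $y\in\dR$ and $c=(c_1,\dots,c_n)$, let
\[
\Delta(y,c)=\sum\big(\ind_{\{\veps_t\leq y+c_t\}}-\ind_{\{\veps_t\leq y\}}-c_tf(y)\big).
\]

\begin{lem}\label{LemKey}
Let $d_t=\hb^{\,T}z_t$, where $(z_t)$ is predictable and $\hb$ is any random vector. Suppose that $|\hb|\leq R$ and $\sum|z_t|^2\leq R^2$. Then, for all $y\in\dR$ and $n\geq2$,
\[
\big(\dE\,\Delta(y,d)^2\big)^{1/2}\leq C\,n^{1/4}\ln n,
\]
where $C$ depends only on $R$, $p$ and $f$.
\end{lem}

\begin{proof}
Put $\lambda=n^{-1/4}$. First let $c$ be predictable with $\sum c_t^2\leq2R^4+2$. The variable $\eta_t=\ind_{\{\veps_t\leq y+c_t\}}-\ind_{\{\veps_t\leq y\}}$ satisfies $|\dE_{t-1}\eta_t-c_tf(y)|\leq\|f'\|_\infty c_t^2$ and $\dE_{t-1}\eta_t^2\leq\|f\|_\infty|c_t|$. Since $\de^u\leq1+u+u^2$ on $[-1,1]$ and $\lambda^2|c_t|\leq c_t^2+1/n$,
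\[
\dE_{t-1}\,\de^{\pm\lambda(\eta_t-c_tf(y))}\leq\de^{C(\lambda c_t^2+\lambda^2|c_t|)}\leq\de^{C(c_t^2+1/n)} .
\]
The last exponents are predictable and have a bounded sum. Successive conditioning then gives $\dE\,\de^{\pm\lambda\Delta(y,c)}\leq C$.

Now take a $1/(Rn)$-net of the ball $\{|b|\leq R\}$ with at most $Cn^p$ points. The bound above applies to the two sequences $c_t^{\pm}=b^Tz_t\pm1/n$ attached to each point $b$ of the net. For the point nearest to $\hb$ we have $c_t^-\leq d_t\leq c_t^+$ for all $t$, so by monotonicity of the indicators
\[
\Delta(y,c^-)-2\|f\|_\infty\leq\Delta(y,d)\leq\Delta(y,c^+)+2\|f\|_\infty .
\]
Summing over the net yields $\dE\,\de^{\lambda|\Delta(y,d)|}\leq Cn^p$. To conclude, apply the inequality $u\leq p\ln n+n^{-p/2}\de^{u/2}$ to $u=\lambda|\Delta(y,d)|$ and take norms in $L^2(\dP)$.
\end{proof}

Set $\gamma_n=n^{-1/2}\sum d_t$. We claim that \eqref{tight}, (H2) and $\kappa<1/4$ imply
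\begin{equation}\label{expansion}
\big\|\sqrt n\,(\hf-f_n)-\gamma_n\,g_n'\big\|=\OP\Big(\frac{\ln n}{n^{1/4}h}\Big)=\oP(1).
\end{equation}
Indeed, by (H2) the signed measure $\dd\dK$ is finite, and $h\,\dK_h(x-e)=\int\ind_{\{e\leq x-hu\}}\,\dd\dK(u)$. Averaging in $e$ gives $hg_n(x)=\int F(x-hu)\,\dd\dK(u)$, whence $hg_n'(x)=\int f(x-hu)\,\dd\dK(u)$. We obtain the identity
\[
\sqrt n\,\big(\hf(x)-f_n(x)\big)-\gamma_n\,g_n'(x)=\frac1{\sqrt n\,h}\int_\dR\Delta(x-hu,d)\,\dd\dK(u).
\]
On the right, replace $\hb$ by $0$ if $|\hb|>R$, and $z_t$ by $0$ if $\sum_{s\leq t}|z_s|^2>R^2$. This preserves predictability, and by \eqref{tight} it changes nothing outside an event of arbitrarily small probability when $R$ is large. By Lemma \ref{LemKey} and Minkowski's inequality, the right-hand side then has second moment at most $C(\ln n)^2/(\sqrt n\,h^2)$ for every $x$. Integrating against $a(x)\,\dd x$ proves \eqref{expansion}.

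Finally, (H3) with $\alpha=4$ means $\kappa<1/4$. In the stable case $\gamma_n=\hb^{\,T}n^{-1}\sum\Phi_{t-1}=\oP(1)$ by \eqref{erg}, while $\|g_n'\|_\infty\leq\|f'\|_\infty$. So \eqref{expansion} gives \eqref{goal}. \qed

\subsection{Purely explosive case -- Proof of Theorem \ref{ThmExplo}}\label{SecExplo}

As in \cite{LNP}, we combine (H2) with the geometric decay of $d_t$, but there is no need to split the sample. For any real $d$,
\[
\|\dK_h(\cdot+d)-\dK_h\|_2^2\leq\frac{\|\dK\|_\infty}{h}\,\|\dK(\cdot+d/h)-\dK\|_1\leq\frac Ch\,\min\Big(1,\frac{|d|}h\Big).
\]
The triangle inequality and \eqref{geom} give
\[
\sqrt n\,\|\hf-f_n\|\leq C\sqrt{\frac{Y_n}{nh}}\ \sum_{j\geq0}\min\Big(1,\frac{\rho^j}h\Big)^{1/2}=\OP\Big(\frac{\ln n}{\sqrt{nh}}\Big).
\]
Since $\kappa<1$, this is \eqref{goal}. \qed

\subsection{Unstable case -- Proof of Proposition \ref{PropUnstable}}\label{SecUnstable}

From now on, $m_n$ stands for $g_n$ when we study $\widehat T_n$, and for $f$ when we study $\widetilde T_n$ under (H4). Let $V=\sqrt n\,(f_n-m_n)$, so that $h\|V\|^2$ is $T_n$ or $\bar T_n$, and $\|V\|=\OP(h^{-1/2})$. The expansion \eqref{expansion} still holds, and $\gamma_n^2\leq\sum d_t^2=\OP(1)$. Hence
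\[
nh\,\|\hf-m_n\|^2=h\|V\|^2+2h\,\gamma_n\langle V,g_n'\rangle+\oP(\sqrt h).
\]
By \eqref{lin} and \eqref{bias}, $\langle V,g_n'\rangle=\oP(h^{-1/4})$. The middle term is therefore $\oP(\sqrt h)$ as well. \qed

\subsection{Kernels of unbounded variation -- End of the proof of Theorem \ref{ThmStable}}\label{SecRough}

Without (H2) there is no monotonicity to exploit. We prove the required estimate for each fixed value $b$ of $\hb$, and then show that $\hb$ avoids the small set of exceptional values. For the second step we leave out a block of observations, in the spirit of sample splitting \cite{Sch86}, and perturb it smoothly, as is customary in the study of densities of functionals \cite{DLS98}.

Write $k_y=\dK_h(\cdot-y)$ and recall that $z_t=\Phi_{t-1}/\sqrt n$. For $I\subset\{1,\dots,n\}$ and $b\in\dR^p$, put
\[
V_I(b)=\frac1{\sqrt n}\sum_{t\in I}\big(k_{\veps_t-b^Tz_t}-m_n\big),\qquad Q_I(b)=\sqrt h\,\big(\|V_I(b)\|^2-\|V_I(0)\|^2\big).
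\]
We must prove that $Q_I(\hb)=\oP(1)$ for $I=\{1,\dots,n\}$. Cut this set at $[n/3]$ and $[2n/3]$ into three blocks. Because
\[
\|u+v+w\|^2=\|u+v\|^2+\|v+w\|^2+\|u+w\|^2-\|u\|^2-\|v\|^2-\|w\|^2,
\]
it suffices to do so when $I$ consists of one or two blocks, which we now assume.

\begin{lem}\label{LemFixed}
For each fixed $b$, $Q_I(b)=\oP(1)$.
\end{lem}

\begin{proof}
In this proof, sums run over $I$. As $\nu=4$,
\[
\max_{t\leq n}|\Phi_{t-1}|\leq C\big(|\Phi_0|+\max_{t\leq n}|\veps_t|\big)=\oP(n^{1/4}).
\]
We may thus replace $b^Tz_t$ by $c_t=b^Tz_t\,\ind_{\{|b^Tz_t|\leq n^{-1/4}\}}$. Consider the martingale differences $\zeta_t=k_{\veps_t-c_t}-g_n(\cdot+c_t)$ and $\zeta_t^0=k_{\veps_t}-g_n$, and put $\xi_t=\zeta_t-\zeta_t^0$, $\eta_t=\zeta_t+\zeta_t^0$. Translations are continuous in $L^1$ and $L^2$, and $n^{1/4}h\to\infty$, so
\[
\omega_n=\max_{r=1,2}\ \sup_{|\delta|\leq n^{-1/4}/h}\|\dK(\cdot+\delta)-\dK\|_r\longrightarrow0 .
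\]
Since $a$ and $f$ are bounded, we have for any $\cF_{t-1}$-measurable function $\varphi$
\begin{equation}\label{cov}
\dE_{t-1}\|\xi_t\|^2\leq C\omega_n^2/h,\qquad \dE_{t-1}\langle\varphi,\xi_t\rangle^2\leq C\omega_n^2\|\varphi\|^2,
\end{equation}
the second bound being Young's inequality $\|u*v\|_2\leq\|u\|_1\|v\|_2$ with $v=a\varphi$. The same bounds hold for $\eta_t$ with $1$ in place of $\omega_n$.

By \eqref{erg}, the drift $n^{-1/2}\sum(g_n(\cdot+c_t)-g_n)$ has norm at most $Cn^{-1/2}(|\sum c_t|+\sum c_t^2)=\oP(1)$. By \eqref{bias}, $\beta=n^{-1/2}\sum(g_n-m_n)$ has norm $o(h^{-1/4})$. By \eqref{cov}, $n^{-1/2}\sum\xi_t$ and $n^{-1/2}\sum\eta_t$ have norm $\OP(h^{-1/2})$, and $\langle\beta,n^{-1/2}\sum\xi_t\rangle=\oP(h^{-1/4})$. Writing the difference of squares as an inner product, we get
\[
Q_I(b)=\frac{\sqrt h}{n}\sum_{s,t}\langle\xi_s,\eta_t\rangle+\oP(1).
\]
The parts $s<t$ and $s>t$ of the double sum are sums of martingale differences. By \eqref{cov}, each has second moment at most $Cn^2\omega_n^2/h$, and so contributes $\OP(\omega_n)$.

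For the diagonal, let $w(y)=\|k_y\|^2$, so that $\|w\|_1+\|w\|_\infty\leq C/h$. All inner products involving $g_n$ are bounded, hence
\[
\langle\xi_t,\eta_t\rangle=\|\zeta_t\|^2-\|\zeta_t^0\|^2=w(\veps_t-c_t)-w(\veps_t)+O(1).
\]
The difference on the right is bounded by $C/h$ and has conditional mean $\int w(y)(f(y+c_t)-f(y))\,\dd y=O(n^{-1/4}/h)$. The diagonal therefore contributes $\sqrt h\,\OP(1+n^{-1/4}/h+n^{-1/2}/h)=\oP(1)$.
\end{proof}

\begin{lem}\label{LemAvoid}
Let $\cA_n\subset\dR^p$ be a random set whose indicator is a measurable function of the point and of $(X_s,\Phi_{s-1})_{s\in I}$. If its Lebesgue measure satisfies $\dE\Leb(\cA_n)\to0$, then $\dP(\hb\in\cA_n)\to0$.
\end{lem}

\begin{proof}
Choose a block disjoint from $I$. Let $J$ be the set of multiples $t$ of $p+1$ for which $\{t-p,\dots,t+p\}$ lies in this block, and put $W_t=(X_{t-p},\dots,X_{t+p})$. Let $\cG$ be generated by the $X_s$ with $s\leq n$, $s\notin J$. Then $\cA_n$ is determined by $\cG$, and so are all coordinates of $W_t$ other than $X_t$ when $t\in J$.

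We have $\hb=(S_n/n)^{-1}N/\sqrt n$, where $N=\sum_{s=1}^n\Phi_{s-1}(X_s-\theta^T\Phi_{s-1})$. For $t\in J$, $\partial N/\partial X_t=L(W_t)$, where $L$ is the linear map with components
\[
L_j(W_t)=\sum_{i=0}^p\vartheta_i\,(X_{t+j-i}+X_{t-j+i})\quad(1\leq j\leq p),\qquad \Theta(z)=\sum_{i=0}^p\vartheta_iz^i .
\]
These forms are linearly independent. Indeed, suppose $\sum_jv_jL_j=0$ and let $P(z)=\sum_jv_jz^j$. Substituting $z^k$ for $X_{t+k}$ shows that $\operatorname{Re}(P/\Theta)=0$ on the unit circle. By stability $P/\Theta$ is holomorphic near the closed disc, so it is constant, and $P(0)=0$ forces $P=0$.

Fix a smooth, compactly supported, non-zero function $\chi\geq0$ on $\dR^{2p+1}$. For $u$ in the unit ball of $\dR^p$, replace each $X_t$ with $t\in J$ by
\[
\psi_t(X_t)=X_t+n^{-1/2}\chi(W_t)\,u^TL(W_t),
\]
and denote by $S_n(u)$, $N(u)$, $\hb(u)$ the resulting values of $S_n$, $N$, $\hb$.

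\emph{The perturbation has a bounded cost.} Given $\cG$, the $X_t$ with $t\in J$ are independent, with densities $q_t$ proportional to $\prod_{j=0}^pf(\veps_{t+j})$, and each $\psi_t$ is an increasing diffeomorphism of $\dR$ for large $n$. The ratios $r_t=\psi_t'(X_t)\,q_t(\psi_t(X_t))/q_t(X_t)$ are conditionally independent with mean $1$. They are $1+O(n^{-1/2})$ uniformly, because $\chi$ has compact support and $\ln f$ is locally Lipschitz. Hence $\dE\prod r_t^2\leq(1+C/n)^n$. A change of variables and the Cauchy-Schwarz inequality give
\begin{equation}\label{cost}
\dP(\hb\in\cA_n)^2=\Big(\dE\Big[\ind_{\{\hb(u)\in\cA_n\}}\prod_{t\in J}r_t\Big]\Big)^2\leq C\,\dP(\hb(u)\in\cA_n).
\end{equation}

\emph{The perturbation moves $\hb$ in every direction.} Both $S_n(u)$ and $N(u)$ are polynomials of degree at most $2$ in $u$, with linear coefficients $O(\sqrt n)$ and quadratic coefficients $O(1)$. By the ergodic theorem along the multiples of $p+1$, the linear coefficient of $N(u)/\sqrt n$ satisfies
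\[
\frac1n\sum_{t\in J}(\chi LL^T)(W_t)\longrightarrow D=\frac{\dE\,(\chi LL^T)(W)}{3(p+1)}\quad\text{a.s.},
\]
where $W$ is the stationary version of $W_t$. The matrix $D$ is positive definite, since $W$ has a positive density and the $L_j$ are linearly independent. As $S_n/n\to\Gamma$ and $N/\sqrt n=\OP(1)$, the Jacobian matrix of $u\mapsto\hb(u)$ converges in probability to the invertible matrix $\Gamma^{-1}D$, uniformly on the ball. With probability tending to $1$, we thus have $|u-v|\leq C|\hb(u)-\hb(v)|$ on the ball, and so $\Leb\{u:\hb(u)\in\cA_n\}\leq C\Leb(\cA_n)$. Integrating \eqref{cost} in $u$ gives
\[
\dP(\hb\in\cA_n)^2\leq C\,\dE\Leb(\cA_n)+o(1)\longrightarrow0. \qedhere
\]
\end{proof}

Given $R,\delta>0$, let $\cA_n=\{b:|b|\leq R,\ |Q_I(b)|>\delta\}$. By Lemma \ref{LemFixed}, Fubini's theorem and dominated convergence, $\dE\Leb(\cA_n)\to0$. Lemma \ref{LemAvoid} then gives $\dP(|Q_I(\hb)|>\delta)\leq\dP(|\hb|>R)+o(1)$. Since $\hb=\OP(1)$, we obtain $Q_I(\hb)=\oP(1)$, which proves Theorem \ref{ThmStable} for all kernels in (H0). \qed

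\end{document}
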